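# Quantiles of Stochastic Minimum Spanning Trees in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the distribution of the minimum spanning tree length when each point of a finite metric space is active independently, with its own probability. The tail probabilities of this length are known to be NP-hard to approximate within any factor. We show that every *quantile*, including those at exponentially small probabilities in either tail, can nevertheless be approximated within an absolute constant factor in deterministic polynomial time. Any fixed factor below 2 is NP-hard. When one point is always active, we also construct in polynomial time a single master tour whose length, after skipping the inactive points, is *stochastically dominated* by a constant times the MST length. This extends the constant-factor guarantee for the a priori traveling salesman problem from the expectation to all quantiles and moments simultaneously. The constants are large and have not been optimized.

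## 1 Introduction

A planner who must connect an uncertain set of sites usually needs more than the average cost. The relevant figure may be the budget that is exceeded once in a billion trials, or the chance of meeting a very tight deadline. Such figures depend on the tails of a distribution, where sampling is of little help.

We work in the model of Kamousi and Suri [16]. Let $(V,d)$ be a metric space on $n$ points, in which each point $v$ is *active* independently with probability $p_v$. All input numbers are rationals written in binary. Let $X$ be the active set. Write $M(S)$ for the MST length of $S\subseteq V$, with $M(S)=0$ if $|S|\le1$. An instance is *rooted* if it has a designated point $o$ with $p_o=1$.

Two results of [16] prompt our question. First, tail probabilities of the stochastic MST cannot be approximated within any factor unless P = NP, and this remains true for metrics [15]. Second, $\mathbb E\,M(X)$ has a simple $O(\log n)$-approximation: fix an arbitrary order $\sigma$ of $V$, and join each active point to its nearest earlier active point. Call the resulting length $G_\sigma(X)$.

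The hardness result fixes the length and allows error in the probability. What happens if we fix the probability and allow error in the length? In particular, *can $\sigma$ be chosen so that $G_\sigma(X)$ reproduces the entire distribution of $M(X)$, up to a constant factor in length?*

### 1.1 Our Results

For rooted instances the answer is yes, even if each active point must be joined to its immediate active predecessor. Let $T_\sigma(S)$ be the length of the closed tour that visits $S$ in the order $\sigma$, so that $M(S)\le G_\sigma(S)\le T_\sigma(S)$. We compute, in deterministic polynomial time, an order with

$$\Pr[T_\sigma(X)\le Ct]\ \ge\ \Pr[M(X)\le t]\qquad\text{for every }t\ge0,$$

where $C$ is an absolute constant (Theorem 5.1). There is no additive or multiplicative loss in the probability, so the inequality is informative in both tails.

For all metric instances, rooted or not, we approximate every quantile of $M(X)$ within a constant factor (Theorem 2.1). A fixed factor below 2 is NP-hard (Theorem 2.3).

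Both algorithms rest on a structural fact about rooted instances (Theorem 2.2). For every budget $L$ there is a fixed tree of length $O(L)$, the *backbone*, such that joining each active point directly to it costs $O(L)$ with probability at least $\Pr[M(X)\le L]$. At each scale, the MST can thus be replaced by a sum of independent variables.

### 1.2 Related Work

Kamousi, Chan and Suri [15] gave a fully polynomial randomized approximation scheme for $\mathbb E\,M(X)$ in metric spaces. Huang and Li [14] extended it to uncertain locations, and studied threshold probabilities for the closest pair and the diameter. Swamy [21] treated risk-averse two-stage problems using samples and a relaxed probability threshold. We know of no earlier constant-factor approximation for arbitrary quantiles of $M(X)$.

Fixing a tour before the active set is known is the a priori TSP; see Bertsimas, Jaillet and Odoni [3]. Shmoys and Talwar [20] and Garg, Gupta, Leonardi and Sankowski [9] obtained constant factors by attaching points to a sampled backbone. Blauth, Neuwohner, Puhlmann and Vygen [4] improved the approximation ratios. These guarantees concern the expectation, and their constants are far smaller than ours. A constant factor for *every* active set is impossible, since universal tours can lose $\Omega(\log n)$ [12]. Stochastic domination lies between these two kinds of guarantee.

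Several of our tools are borrowed. We select centers by radius as Mettu and Plaxton do [19], and gather demand at centers as Karger and Minkoff do [17]. The Lagrangian interpolation comes from the $k$-MST problem [7], and the geometrically increasing budgets from the minimum latency problem [5]. Approximating a rare event by a tilted product measure is a standard theme in large deviations [6].

The closest precedents for Section 5 are the tours for nested scenarios of van Ee, van Iersel, Janssen and Sitters [8], and the layered trees of Goel and Post [10], which build on [18]. Goel and Post use a geometric decrease in connection costs from layer to layer. We have no such decrease, and we need a bound for every point and every layer.

## 2 Approximating the Quantiles of the Stochastic MST

For $0<\alpha\le1$, let $Q(\alpha)=\min\{t\ge0:\Pr[M(X)\le t]\ge\alpha\}$. All our algorithms are deterministic, and all implied constants are absolute.

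**Theorem 2.1.** *There is a constant $C$ such that, for every metric instance, the following can be computed in polynomial time:*

1. *given a rational $L>0$, a number $\hat P$ with $\Pr[M(X)\le L]\le\hat P\le\Pr[M(X)\le CL]$;*
2. *given a rational $\alpha\in(0,1]$, a number between $Q(\alpha)$ and $2C\,Q(\alpha)$.*

We derive this from the backbone theorem. Put $D(S,B)=\sum_{v\in S}d(v,B)$.

**Theorem 2.2.** *There are a constant $c\geq 1$ and a polynomial-time algorithm that, given a rooted metric instance and a rational $L>0$, finds a set $B\ni o$ with*

$$M(B)\le cL\qquad\text{and}\qquad\Pr[D(X,B)\le cL]\ge\Pr[M(X)\le L].$$

Three elementary facts are used throughout.

* **(F1)** Every set $S'$ has a tour of length at most $2M(S')$, so $M(S)\le2M(S')$ for $S\subseteq S'$. Also $M(S\cup S')\le M(S)+M(S')$ whenever $S$ and $S'$ intersect.
* **(F2)** If $o\in S$, and each $s\in S\setminus\{o\}$ is at distance at least $\rho_s$ from all other points of $S$, then $\sum_{s\ne o}\rho_s\le M(S)$. To see this, charge $s$ to its parent edge.
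* **(F3)** Given radii $r_v\ge0$ with $r_o=0$, scan $V$ by nondecreasing radius, starting with $o$. Keep $v$ if its distance from every point already kept exceeds $\Lambda r_v$. The resulting *$\Lambda$-filtered set* $Z\ni o$ satisfies $d(v,Z)\le\Lambda r_v$ for all $v$, and $d(z,z')>\Lambda\max(r_z,r_{z'})$ for distinct $z,z'\in Z$.

Let $\tilde D(X,B)$ be $D(X,B)$ with each term rounded down to a multiple of $L/n$. Then $\tilde D\le D\le\tilde D+L$. For a constant $c$, dynamic programming computes $\Pr[\tilde D(X,B)\le cL]$ exactly in polynomial time.

*Proof of Theorem 2.2.* Delete the points with $p_v=0$. The event $M(X)\le L$ requires all points farther than $L$ from $o$ to be inactive. By independence, a backbone for the remaining points therefore works for the original instance. So here, and in Sections 3 and 4, we assume

$$p_v>0\ \text{ and }\ d(v,o)\le L\ \text{ for all }v,\qquad\text{and write }F=\Pr[M(X)\le L].$$

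Propositions 3.1 and 4.1 below produce polynomially many candidate sets without knowing $F$. Add $\{o\}$ to the list to cover the case $F=0$. For an absolute integer constant $c_0$, some candidate has $M(B)\le c_0L$ and $\Pr[D(X,B)\le c_0L]\ge F$. Among the candidates with $M(B)\le c_0L$, return one maximizing $\Pr[\tilde D(X,B)\le c_0L]$. It satisfies the theorem with $c=c_0+1$. □

*Proof of Theorem 2.1.* For a rooted instance, take $B$ from Theorem 2.2 and set $\hat P=\Pr[\tilde D(X,B)\le cL]$. This is at least $\Pr[M(X)\le L]$. On the event defining $\hat P$, (F1) gives

$$M(X)\le2\bigl(M(B)+D(X,B)\bigr)\le(4c+2)L.$$

This proves part 1 with $C=4c+2$.

Without a root, number the points and condition on the first active one. Each condition leaves a rooted instance on that point and its successors. Combine the $n$ estimates with the probabilities of the conditions as weights, and add $\Pr[X=\emptyset]$.

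For part 2, output 0 if $\Pr[|X|\le1]\ge\alpha$. Otherwise $Q(\alpha)\ge\ell$, where $\ell$ is the least positive distance. Try $L=\ell,2\ell,4\ell,\dots$ until $\hat P\ge\alpha$. Every $L\ge Q(\alpha)$ passes this test, so we stop with $L\le2Q(\alpha)$. Passing implies $Q(\alpha)\le CL$, and we output $CL$. □

### 2.1 Hardness of Quantile Approximation

**Theorem 2.3.** *For every fixed $1\le C'<2$, it is NP-hard, given an instance and $\alpha$, to compute a number between $Q(\alpha)$ and $C'Q(\alpha)$. This holds even when all distances are 1 or 2 and all probabilities are equal.*

The reduction adapts the use of independent sets for the remote-MST problem [13]. It appears in the appendix, together with the deferred proofs of the lemmas below.

## 3 Backbones for the Upper Tail

**Proposition 3.1.** *In polynomial time we can list sets containing $o$ such that, if $F>7/8$, one of them satisfies $M(B)\le8L$ and $\Pr[D(X,B)\le189L]\ge F$.*

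### 3.1 The Construction

Let $\delta=1-F<1/8$. If $\delta=0$, then $M(V)\le L$ and $B=V$ works. Otherwise let $k\ge2$ be the integer with $2^{-k-2}\le\delta<2^{-k-1}$. Since $\delta$ is at least the probability of some single outcome, $k$ is polynomially bounded in the input length, and we try every value.

Let $\rho_v$ be the least $\rho\ge0$ such that

$$\Pr[\text{some active point is within distance }\rho\text{ of }v]\ \ge\ 2^{-1-\lfloor k\rho/L\rfloor}.$$

The minimum is attained at a distance from $v$ or at a multiple of $L/k$. Note that $\rho_v\le d(v,o)\le L$. Our candidate is the 9-filtered set $Z$ for these radii.

### 3.2 The Analysis

If $Z$ had a long spanning tree, then $X$ would come close to many of its points too often for the tail probability to be as small as $\delta$.

**Lemma 3.2.** $M(Z)\le8L$.

Conversely, an active point $v$ rarely has another active point closer than $\rho_v$, so the MST must usually pay for these radii.

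**Lemma 3.3.** $\Pr\bigl[\sum_{v\in X}\rho_v>21L\bigr]\le\delta$.

Since $d(v,Z)\le9\rho_v$, the two lemmas prove Proposition 3.1.

## 4 Backbones for the Lower Tail

**Proposition 4.1.** *In polynomial time we can list sets containing $o$ such that, if $F>0$, one of them satisfies $M(B)\le c_1L$ and $\Pr[D(X,B)\le c_1L]\ge\min(F,7/8)$, for an absolute constant $c_1$.*

We may assume that $p_v<1$ for $v\ne o$. Indeed, if $F>0$, the set $V_1$ of points with probability 1 has $M(V_1)\le2L$. Contract it into the root, using the distances $\min\{d(u,v),\,d(u,V_1)+d(v,V_1)\}$. This does not decrease $F$. Undoing the contraction and adding $V_1$ to a backbone increases its MST length by at most $2L$, and increases no point's distance to it.

For $v\ne o$, $t,\beta\ge0$ and $B\ni o$, define

$$g_v(t)=\ln\Bigl(1+\frac{p_v}{1-p_v}e^{-t}\Bigr),\qquad f_\beta(B)=\sum_{v\ne o}g_v(\beta\,d(v,B)),\qquad\mu=\sum_{v\ne o}g_v(0).$$

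Then $g_v(t)-g_v(0)=\ln(1-p_v+p_ve^{-t})$, so $\mathbb E\,e^{-\beta D(X,B)}=e^{f_\beta(B)-\mu}$. Differentiating $g_v$, and then integrating from $t$ to infinity, gives

$$p_ve^{-t}\le-g_v'(t)\le p_v,\qquad g_v(t)\ge p_ve^{-t}.\tag{1}$$

The event $M(X)\le L$ may be spread over exponentially many different trees. The next lemma shows that one tree accounts for all of them, with no loss from a union bound.

**Lemma 4.2.** *For every $\beta\ge0$ there is a set $B^*\ni o$ with $M(B^*)\le L$ and $f_\beta(B^*)\ge\mu+\ln F-\beta L$.*

*Proof.* Reveal $X$ one point at a time, starting from $o$. At each step, query an unqueried point $v$ nearest to the active points found so far, and let $d_v$ be its distance from them. The active points are found in the order of Prim's algorithm, so $\sum_{v\in X\setminus\{o\}}d_v=M(X)$. Each $d_v$ is determined before $v$ is queried. Hence

$$\Pi=\prod_{v\ne o}\frac{e^{-\beta d_v\mathbf 1[v\in X]}}{1-p_v+p_ve^{-\beta d_v}}$$

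is the final value of a martingale with mean 1. Since $d_v\ge d(v,X)$, the product of the denominators is at most $e^{f_\beta(X)-\mu}$.

Let $B^*$ maximize $f_\beta$ among the sets that contain $o$ and have MST length at most $L$. On the event $M(X)\le L$ we have $\Pi\ge e^{-\beta L+\mu-f_\beta(B^*)}$. Thus $1\ge Fe^{-\beta L+\mu-f_\beta(B^*)}$. □

To compete with $B^*$ efficiently, we may lose constant factors in lengths. We cannot afford a constant factor in $f_\beta$, because it appears in an exponent. The following guarantee has the required form.

**Lemma 4.3.** *There are a constant $K\ge1$ and a polynomial-time algorithm that, given a rational $\beta>0$, finds $B\ni o$ such that for all $B^*\ni o$,*

$$f_\beta(B)-\beta M(B)\ \ge\ f_{K\beta}(B^*)-K\bigl(\beta M(B^*)+1\bigr).$$

### 4.1 The Construction

We prove Lemma 4.3 by replacing $f$ with prizes on individual points. Fix

$$\varepsilon=10^{-3},\qquad\gamma=\varepsilon/4,\qquad A=10^5,\qquad H=80.$$

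In this subsection and in the proof of Lemma 4.4, all distances are multiplied by $\beta/\gamma$.

**Centers.** Let $r_v$ be the least radius at which the closed ball around $v$ has $\sum_up_u\ge1/2$. Thus $r_v\le d(v,o)$. Let $Z$ be the 2-filtered set, and call its points *centers*. Assign every $v\ne o$ to a nearest center. Let $C_z$ be the set assigned to $z$, and let $b_v=d(v,Z)\le2r_v$. Define

$$\varphi_z(t)=\sum_{v\in C_z}g_v(b_v+t),$$

and give $z$ the prize $w_z=\varphi_z(0)$.

**Bundles.** A large collection of centers can contribute to $f$ even when none of them is worth visiting for its own prize. To capture this, choose a maximal set $Y\subseteq Z$ that contains $o$ and has all pairwise distances greater than 1. For an integer $R\ge1$, an *$R$-bundle* is a set of exactly $A^R$ points of $Y$, all within distance $3R$ of one of them, its *hub*. Separately for each $R\le\log_An$, greedily choose a maximal family of disjoint $R$-bundles. Each chosen bundle adds a bonus $R$ to the prize of its hub.

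Let $W(S)$ be the total prize on $S$, including bonuses.

**Lemma 4.4.** *(a) Every $B\ni o$ satisfies $W(B)\le f_\gamma(B)+\gamma M(B)+1$.*

*(b) For every $B^*\ni o$ there is a set $S\ni o$ with $W(S)-\varepsilon M(S)\ge f_{17H}(B^*)-O(M(B^*)+1)$.*

*Proof of Lemma 4.3.* Given edge costs and nonnegative prizes, the Goemans–Williamson algorithm [11] (see also [7]) finds in polynomial time a tree $\tau$ containing the root such that

$$\operatorname{cost}(\tau)+2\operatorname{prize}(V\setminus\tau)\le2\bigl(\operatorname{cost}(\tau')+\operatorname{prize}(V\setminus\tau')\bigr)$$

for every tree $\tau'$ containing the root. Run it with costs $\varepsilon d$ and with our prizes rounded down to rationals, each with error at most $1/n$. The vertex set $B$ of the output satisfies

$$W(B)-\tfrac\varepsilon2M(B)\ge W(S)-\varepsilon M(S)-1\qquad\text{for all }S\ni o.$$

Since $\varepsilon/2=2\gamma$, Lemma 4.4 gives $f_\gamma(B)-\gamma M(B)\ge f_{17H}(B^*)-O(M(B^*)+1)$. Now undo the scaling. As $f_\beta$ is nonincreasing in $\beta$, any sufficiently large constant $K$ works. □

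### 4.2 The Analysis

A *plan* is a set $B\ni o$ together with numbers $q_v\in[0,1]$ for $v\ne o$. Its *cost* and *divergence* are

$$\chi=\frac1L\Bigl(M(B)+\sum_vq_v\,d(v,B)\Bigr),\qquad\kappa=\sum_v\mathrm{KL}(q_v\|p_v),$$

where $\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. We use the standard identity

$$g_v(0)-g_v(t)=\min_{q\in[0,1]}\{\mathrm{KL}(q\|p_v)+qt\}.\tag{2}$$

**Lemma 4.5.** *If $a\ge1$ and a plan has $\chi\le a$ and $\kappa\le\ln(1/F)+a$, then $\Pr[D(X,B)\le200aL]\ge\min(F,7/8)$.*

*Proof of Proposition 4.1.* Choose a polynomially bounded integer $J\ge\max(1,\mu)$. For $1\le j\le J$, let $B_j$ be the output of Lemma 4.3 with $\beta=j/L$, and let $B_0=\{o\}$. Fix a tour of each $B_j$ of length at most $2M(B_j)$. We list $B_0$ and all sets $B_{j+1}\cup I$, where $I$ is a possibly empty run of consecutive points on the tour of $B_j$.

Make $B_j$ into a plan by choosing each $q_v$ to attain (2) at $t=j\,d(v,B_j)/L$. For $j\ge1$, Lemma 4.3, together with Lemma 4.2 applied at $Kj/L$, yields

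$$\kappa_j+j\chi_j=\mu-f_{j/L}(B_j)+\frac jLM(B_j)\le\ln(1/F)+3Kj.\tag{3}$$

This also holds for $j=0$, where $\kappa_0=0$. Put $a=3K+1$. Since $F\ge\Pr[X=\{o\}]=e^{-\mu}$, we have $\chi_J\le a$.

If $\chi_0\le a$, apply Lemma 4.5 to $B_0$. Otherwise choose $j$ with $\chi_j>a\ge\chi_{j+1}$, and $\theta\in[0,1)$ with $\theta\chi_j+(1-\theta)\chi_{j+1}=a$. By (3), $\kappa_i\le\ln(1/F)+i(a-\chi_i)$ for all $i$. Hence

$$\theta\kappa_j+(1-\theta)\kappa_{j+1}\le\ln(1/F)+(1-\theta)(a-\chi_{j+1})\le\ln(1/F)+a.$$

We now realize this average by a single plan. Lay out the tour of $B_j$ on a circle. For each $v\ne o$, insert at its nearest point of $B_j$ a segment of length $q_v\,d(v,B_j)\le L$, using the $q_v$ of plan $j$. Pad the circle to circumference $2\chi_jL$.

Choose a uniformly random arc occupying a fraction $\theta$ of the circle. Its length is at most $2aL$. Let $v$ use the $q_v$ of plan $j$ if its segment starts in the arc, and that of plan $j+1$ otherwise. The expected divergence is $\theta\kappa_j+(1-\theta)\kappa_{j+1}$, so some arc gives divergence at most $\ln(1/F)+a$.

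The segments starting in this arc have total length at most $(2a+1)L$. Their points of insertion lie in a run $I$ of length at most $2aL$, which can be joined to $o$ by an edge of length at most $L$. The resulting plan on $B_{j+1}\cup I$ has cost at most $5a+2$. Lemma 4.5, with $5a+2$ in place of $a$, finishes the proof. □

## 5 One Master Tour for All Quantiles

**Theorem 5.1.** *There are a constant $C$ and a polynomial-time algorithm that, given a rooted metric instance, finds an order $\sigma$ of $V$ with*

$$\Pr[T_\sigma(X)\le Ct]\ge\Pr[M(X)\le t]\qquad\text{for all }t\ge0.$$

*Consequently $\mathbb E\,\psi(T_\sigma(X)/C)\le\mathbb E\,\psi(M(X))$ for every nondecreasing function $\psi$. The same statements hold for $G_\sigma$.*

Different budgets have different backbones, and one order must serve them all. The following lemma, which involves no probability, provides it.

**Lemma 5.2.** *Let $\{o\}=B_0\subseteq B_1\subseteq\dots\subseteq B_m=V$, with $M(B_i)\le4^i\lambda$ for all $i$. In polynomial time we can find an order $\sigma$ such that, for all $S\ni o$ and all $0\le k\le m$,*

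$$T_\sigma(S)=O\bigl(4^k\lambda+D(S,B_k)\bigr).$$

*Proof of Theorem 5.1.* Assume $n\ge2$. Let $\ell$ be the least positive distance, and let $m\ge1$ be least with $4^m\ell\ge M(V)$. For $1\le i<m$, let $B_i$ be the union of the backbones from Theorem 2.2 for $L=4\ell,4^2\ell,\dots,4^i\ell$. Put $B_0=\{o\}$ and $B_m=V$. By (F1), Lemma 5.2 applies with $\lambda=2c\ell$.

If $t<\ell$, then $M(X)\le t$ forces $X=\{o\}$ and $T_\sigma(X)=0$. Otherwise choose $i\ge1$ with $t\le4^i\ell\le4t$. If $i\ge m$, the lemma with $k=m$ gives $T_\sigma(X)=O(t)$ always. If $i<m$, then $D(X,B_i)\le c\,4^i\ell$ with probability at least $\Pr[M(X)\le t]$. On this event, the lemma with $k=i$ gives $T_\sigma(X)=O(t)$. □

### 5.1 The Construction

The *level* $\operatorname{lv}(z)$ is the least $i$ with $z\in B_i$. For each $i\ge1$, fix a path through $B_i$ that starts at $o$ and has length at most $2\cdot4^i\lambda$. For $z$ of level $i\ge1$, let $\operatorname{pos}(z)$ be its distance from $o$ along this path, and let $h(z)=d(z,B_{i-1})$. Then $0<h(z)\le\operatorname{pos}(z)$. Points of equal level satisfy

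$$|h(z)-h(z')|\le d(z,z')\le|\operatorname{pos}(z)-\operatorname{pos}(z')|.\tag{4}$$

A *cell* of level $i$ and *size* $s$ is a pair $(i,[us,(u+1)s))$, where $s$ is an integer power of 8 (possibly with negative exponent) and $u\ge0$ is an integer. Its *members* are the points of level $i$ whose positions lie in the interval. We consider only cells that have members. The *home* of $z$ is the cell containing $z$ whose size satisfies $s\le h(z)<8s$.

Consider a cell of size $s$ with first member $x$. Let $j$ be least with $d(x,B_j)\le3s$, and call $j$ the *index* of the cell. The *exit* of the cell is a point $z\in B_j$ minimizing

$$\frac{d(x,z)}{3s}+2^{\operatorname{lv}(z)-j}.\tag{5}$$

The minimum is at most 2, so $d(x,z)\le6s$. If $z=o$, the cell hangs from the root. Otherwise its *parent* is the cell containing $z$ whose size is the larger of $8s$ and the size of the home of $z$. The second term in (5) keeps the exit from lying very close to a still lower level.

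Sizes grow by a factor of at least 8 along a chain of parents, and a chain ends once $3s$ reaches the diameter of $V$. So only polynomially many cells are reachable from homes.

We build a tree rooted at $o$ from these cells. Each cell gets private copies of its members, joined in order of position. The copy of its first member is joined to the copy of its exit in the parent cell, or to $o$. Edge lengths are the distances in $V$, so a cell of size $s$ accounts for length at most $7s$. Represent each $v\ne o$ by its copy in its home. Let $\sigma$ list $o$ and the representatives in depth-first preorder.

### 5.2 The Analysis

Call a cell of level $i$ and size $s$ *$k$-good* if $i\le k$ and some member $z$ satisfies

$$h(z)/8<s\le8\cdot2^{k-i}h(z).$$

A home of level at most $k$ is $k$-good, and every $k$-good cell is $(k+1)$-good.

**Lemma 5.3.** *The $k$-good cells have total size $O(4^k\lambda)$.*

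**Lemma 5.4.** *On the chain from the home of $v$ to the root, the cells that are not $k$-good have total size at most $11\,d(v,B_k)$.*

*Proof of Lemma 5.2.* By the two lemmas, the union of the root paths of the representatives of $S$ has length $O(4^k\lambda)+77D(S,B_k)$. Visiting these representatives in preorder traverses each edge of the union twice. The triangle inequality gives the bound on $T_\sigma(S)$. □

## 6 Closing Remarks

In metric spaces, the inapproximability of MST tail bounds disappears once a constant factor is allowed in the length. With a root, one tour fixed in advance then matches re-optimization at every probability level.

The best factor for quantiles remains open: it is at least 2 unless P = NP, and our upper bound is very large. We also do not know whether Theorem 5.1 needs a root. Without one, conditioning as in Section 2 gives the same guarantee using $n$ tours, selected according to the first active point.

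## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

[2] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.*, 22, 1985.

[3] D. J. Bertsimas, P. Jaillet, and A. R. Odoni. A priori optimization. *Operations Research*, 38(6):1019–1033, 1990.

[4] J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen. Improved guarantees for the a priori TSP. In *ISAAC*, 2023.

[5] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, and M. Sudan. The minimum latency problem. In *STOC*, 1994.

[6] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Adv. Math.*, 299, 2016.

[7] F. A. Chudak, T. Roughgarden, and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Math. Program.*, 100, 2004.

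[8] M. van Ee, L. van Iersel, T. Janssen, and R. Sitters. A priori TSP in the scenario model. *Discrete Appl. Math.*, 250, 2018.

[9] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *SODA*, 2008.

[10] A. Goel and I. Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. In *FOCS*, 2010. arXiv:1004.2291.

[11] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24, 1995.

[12] I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, and G. Spencer. Improved lower bounds for the universal and a priori TSP. In *APPROX*, 2010.

[13] M. M. Halldórsson, K. Iwano, N. Katoh, and T. Tokuyama. Finding subsets maximizing minimum structures. *SIAM J. Discrete Math.*, 12, 1999.

[14] L. Huang and J. Li. Approximating the expected values for combinatorial optimization problems over stochastic points. In *ICALP*, 2015. arXiv:1209.5828.

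[15] P. Kamousi, T. M. Chan, and S. Suri. Stochastic minimum spanning trees in Euclidean spaces. In *SoCG*, 2011.

[16] P. Kamousi and S. Suri. Stochastic minimum spanning trees and related problems. In *ANALCO*, 2011.

[17] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *FOCS*, 2000.

[18] S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14(4):305–321, 1995.

[19] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

[20] D. B. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *IPCO*, 2008.

[21] C. Swamy. Risk-averse stochastic optimization: Probabilistically-constrained models and algorithms for black-box distributions. In *SODA*, 2011.

## A Proofs

### Proof of Theorem 2.3

For each fixed $0<\eta<1$, it is NP-hard, given an $n$-vertex graph and an integer $k\ge1/\eta$, to distinguish independence number at least $k$ from independence number at most $\eta k$ [1]. Put adjacent vertices at distance 1 and all other pairs at distance 2. Give every point probability $p=2^{-n-2}$, and let $\alpha=1-p^k/4$.

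In the first case, $X$ equals a fixed independent $k$-set with probability at least $p^k/2$. Hence $Q(\alpha)\ge2(k-1)\ge2(1-\eta)k$.

In the second case, every induced subgraph has at most $\eta k$ components, so $M(X)\le|X|+\eta k$. Since $\Pr[|X|>k]\le2^np^{k+1}=p^k/4$, we get $Q(\alpha)\le(1+\eta)k$. Choose $\eta$ with $2(1-\eta)>C'(1+\eta)$. □

### Proof of Lemma 3.2

Suppose $M(Z)>8L$. Adding a point to a set containing $o$ raises its MST length by at most $L$. So some $Z'\subseteq Z$ containing $o$ has $8L<M(Z')\le9L$. By (F2) and (F3), $\sum_{z\in Z'}\rho_z\le L$.

The closed balls of radius $\rho_z$ around the points $z\in Z'\setminus\{o\}$ are disjoint. They therefore meet $X$ independently, each with probability at least $\frac12\cdot2^{-k\rho_z/L}$. We can couple $X$ with independent coins, two for each $z$, so that the ball meets $X$ whenever both coins show heads. The first coin has bias $2^{-k\rho_z/L}$ and the second is fair.

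All the first coins show heads with probability at least $2^{-k}$. Let $S$ consist of $o$ and the points whose fair coin shows heads, and let $S'$ consist of $o$ and the remaining points of $Z'$. Since $M(S)+M(S')>8L$, symmetry gives $\Pr[M(S)>4L]\ge1/2$. When both events occur,

$$4L<M(S)\le2M(X\cup S)\le2(M(X)+L),$$

and so $M(X)>L$. Hence $\delta\ge2^{-k-1}$, contrary to the choice of $k$. □

### Proof of Lemma 3.3

We use the van den Berg–Kesten inequality [2]: under a product measure, the probability that several increasing events have pairwise disjoint witnesses is at most the product of their probabilities.

Scan the points with $\rho_v>0$ by nonincreasing $\rho_v$. If $d(v,y)<\rho_y$ for some earlier *leader* $y$, assign $v$ to the first such leader without revealing whether $v$ is active. Otherwise reveal $v$, and make it a leader if it is active. Let $N_y$ be the number of active points assigned to $y$. Then

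$$\sum_{v\in X}\rho_v\le\sum_y\rho_y+\sum_y\rho_yN_y,$$

where $y$ ranges over the leaders.

*The first sum.* Let $\mathcal E$ be the increasing event that some $S\subseteq X\setminus\{o\}$ has $M(S\cup\{o\})>2L$. By (F1), $\Pr[\mathcal E]\le\delta$. Each leader $y$ is at distance at least $\rho_y$ from $o$ and from every other leader. If $\sum_y\rho_y>5L$, then, since each term is at most $L$, the leaders split into two sets each with radius sum above $2L$. By (F2), these are disjoint witnesses for $\mathcal E$. So $\Pr[\sum_y\rho_y>5L]\le\delta^2$.

*The second sum.* Condition on an outcome of the scan with $\sum_y\rho_y\le5L$. The unrevealed points retain their original product distribution, so the $N_y$ are independent.

Put $s_y=k\rho_y/L>0$ and $\pi_y=2^{-\lceil s_y\rceil}$. The definition of $\rho_y$, applied at a slightly smaller radius, gives $\Pr[N_y\ge1]\le\pi_y$. The van den Berg–Kesten inequality then gives $\Pr[N_y\ge j]\le\pi_y^j$. For $x=2^{s_y/2}$ we have $x\pi_y\le\sqrt{\pi_y}\le2^{-1/2}$, and therefore

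$$\mathbb E\,x^{N_y}\le1+\frac{(x-1)\pi_y}{1-x\pi_y}\le1+2(x-1)\le x^2=2^{s_y}.$$

As $\sum_ys_y\le5k$, Markov's inequality yields

$$\Pr\Bigl[\sum_y\rho_yN_y>16L\Bigr]\le2^{5k-8k}\le2^{-k-4}\le\delta/4.$$

The total failure probability is at most $\delta^2+\delta/4\le\delta$. □

### Proof of Lemma 4.4

For a center $z\ne o$, (F3) shows that the closed ball of radius $r_z$ around $z$ avoids $o$ and lies in $C_z$. Its probabilities sum to at least $1/2$. Since $e^{-6}/2>\varepsilon$, (1) gives

$$\varphi_z(t)\le w_z-\varepsilon t\qquad\text{if }z\ne o,\ r_z\le3,\ 0\le t\le3.\tag{6}$$

**Part (a).** For each center $z\in B$, the points of $C_z$ contribute at least $w_z$ to $f_\gamma(B)$. It remains to pay for the bonuses.

For each chosen bundle whose hub is in $B$, divide the bonus equally among its members. A point $y\in Y$ receives $RA^{-R}$ at most once for each $R$. If $R_y$ is the least $R$ for which it receives anything, its total is at most

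$$\sum_{R\ge R_y}RA^{-R}\le e^{-R_y}\sum_{R\ge1}R(e/A)^R\le\frac\varepsilon8e^{-R_y}.$$

By (F1) and (F2), $|Y\cap B|\le2M(B)+1$. The points of $Y\cap B$ thus receive at most $\gamma M(B)+1$ altogether.

Now let $y\in Y\setminus B$ receive something. Then $d(y,B)\le3R_y$. Another center lies within $3R_y$ of $y$, so $r_y\le2R_y$. The ball of radius $r_y$ around $y$ therefore lies within distance $5R_y$ of $B$. By (1), $C_y$ contributes at least $\frac12e^{-5\gamma R_y}$ to $f_\gamma(B)$. This contribution has not been used, and it exceeds what $y$ receives.

**Part (b).** Write $t_v=d(v,B^*)$. Cutting a path through $B^*$ into unit intervals partitions $B^*$ into $N\le2M(B^*)+1$ *pieces* of diameter at most 1.

*Step 1: moving points to centers.* Let $U=\{v:t_v<r_v/4\}$. We claim that $\sum_{v\in U}p_vr_v\le2M(B^*)$.

Repeatedly pick a remaining $u\in U$ of largest radius, and delete all remaining points at distance less than $r_u$ from it. The deleted probabilities sum to less than $1/2$, so this round accounts for at most $r_u/2$. Picked points satisfy $d(u,u')\ge\max(r_u,r_{u'})$ and $d(u,o)\ge r_u$. Replace each picked $u$ by a nearest point of $B^*$. That point is at distance at least $r_u/2$ from $o$ and from the other replacements. By (F1) and (F2), $\sum_ur_u/2\le2M(B^*)$, proving the claim.

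For $v\in C_z$ we have $t_z\le b_v+t_v$, and hence $b_v+Ht_z\le H(4r_v+t_v)$. This is at most $17Ht_v$ if $v\notin U$, and at most $17Ht_v+4Hr_v$ in any case. By (1) and the claim,

$$f_{17H}(B^*)\le\sum_{z\in Z}\varphi_z(Ht_z)+8H\,M(B^*).\tag{7}$$

*Step 2: collecting center prizes.* Assign each center to a point of $Y$ within distance 1, with each $y\in Y$ assigned to itself. Let $\Gamma_y$ be the group assigned to $y$, and put $\Phi_y=\sum_{z\in\Gamma_y}\varphi_z(Ht_z)$. If $|\Gamma_y|\ge2$, all its members have $r_z<1/2$ by (F3).

We add edges to an MST of $B^*$. The *gain* of an addition is the prize credited to it minus $\varepsilon$ times its length. There are three cases.

* If $t_y\le2$ and $r_y\le3$, join each member of $\Gamma_y$ directly to $B^*$. By (6), and since $t_o=0$, the gain is at least $\Phi_y$.
* If $t_y\le2$ and $r_y>3$, then $\Gamma_y=\{y\}$. Join $y$ to $B^*$, for a gain of at least $\Phi_y-1$. Such centers are more than 6 apart, so at most one lies within distance 2 of any piece. There are therefore at most $N$ of them.
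* If $t_y>2$, put $\Psi=w_y+\sum_{z\in\Gamma_y\setminus\{y\}}\varphi_z(1)$. When $\Psi>\varepsilon t_y$, join $y$ to $B^*$ and the other members to $y$. Otherwise add nothing. By (6), the gain is at least $(\Psi-\varepsilon t_y)^+$.

To compare the last gain with $\Phi_y$, consider numbers $a_i\ge0$ with $\sum_i\ln(1+a_i)=\Psi$. For $s\ge0$ and real $u$, expanding the product gives

$$\sum_i\ln(1+a_ie^{-s})\le\ln(1+e^{\Psi-s})\le(\Psi-u)^++e^{u-s}.$$

Apply this to the terms $g_v$ that make up $\Psi$, with $s=Ht_y/2-1$ and $u=\varepsilon t_y$. Every $z\in\Gamma_y$ has $Ht_z\ge H(t_y-1)\ge1+s$. It follows that

$$\Phi_y\le(\Psi-\varepsilon t_y)^++e^{-Ht_y/4}\le(\Psi-\varepsilon t_y)^++(2A)^{-\lceil t_y\rceil}.$$

The last inequality uses $\lceil t_y\rceil\le3t_y/2$ and $\frac32\ln(2A)<20=H/4$. Call $(2A)^{-\lceil t_y\rceil}$ the *deficit* of $y$.

*Step 3: collecting bonuses.* For $R\ge3$, let $Y_R=\{y\in Y:\lceil t_y\rceil=R\}$. For each chosen $R$-bundle that meets $Y_R$, join its hub to $B^*$ by an edge of length at most $4R$. Its bonus gives a gain of at least $R-4\varepsilon R\ge1$. This covers the deficits of its members in $Y_R$, which total at most $2^{-R}$.

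The points within distance $R$ of one piece have diameter at most $2R+1\le3R$. By maximality, fewer than $A^R$ of those in $Y$ lie outside the chosen $R$-bundles. The uncovered deficits therefore total at most $N\sum_R2^{-R}\le N$.

Let $S$ be the vertex set of the connected graph we have built. Each center prize and each bonus has been credited at most once. Hence

$$W(S)-\varepsilon M(S)\ge\sum_{y\in Y}\Phi_y-\varepsilon M(B^*)-2N,$$

and (7) completes the proof. □

### Proof of Lemma 4.5

Write $D=D(X,B)$, a sum of independent variables in $[0,L]$. By (2), for every $\beta\ge0$,

$$\mathbb E\,e^{-\beta D}\ge e^{-\kappa-\beta aL}\ge Fe^{-a-\beta aL}.$$

Let $\Pr_\beta$ be the law of $X$ reweighted in proportion to $e^{-\beta D}$. It is a product measure in which $v$ is active with probability at least $p_ve^{-\beta L}$. The mean $\mathbb E_\beta D$ is continuous in $\beta$, and it tends to 0 as $\beta\to\infty$ because $p_v<1$ for $v\ne o$.

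If $\mathbb E_{1/L}D\le8aL$, then $\mathbb ED\le8eaL\le25aL$. Markov's inequality gives $\Pr[D\le200aL]\ge7/8$.

Otherwise choose $\beta>1/L$ with $\mathbb E_\beta D=8aL$. The variance under $\Pr_\beta$ is at most $8aL^2$, so Chebyshev's inequality gives $\Pr_\beta[4aL\le D\le12aL]\ge1/2$. Undoing the reweighting,

$$\Pr[D\le12aL]\ge\tfrac12e^{4\beta aL}\,\mathbb E\,e^{-\beta D}\ge\tfrac12Fe^{3\beta aL-a}\ge F.\qquad\square$$

### Proof of Lemma 5.3

We first bound the total size of the distinct homes of level $i$. For each such cell, of size $s$, choose a point $z$ whose home it is. Associate with the cell the window $[\operatorname{pos}(z),\operatorname{pos}(z)+s/4]$. Since $s\le h(z)\le\operatorname{pos}(z)$, all windows lie in $[0,2.5\cdot4^i\lambda]$.

Suppose the windows of $z$ and $z'$ meet, where the cell sizes satisfy $s\ge s'$. By (4), $8s'>h(z')\ge3s/4$, so $s'\in\{s,s/8\}$. Also, a real number lies in at most two windows from cells of any one size. Each real number thus lies in at most four windows, and the homes of level $i$ have total size at most $40\cdot4^i\lambda$.

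Now consider a $k$-good cell of level $i$ and size $s$, witnessed by $z$. Let $s_0$ be the size of the home of $z$. Then $s_0\le s<64\cdot2^{k-i}s_0$, so the interval of the cell contains that of the home. Charge the cell to this home. A home is charged by at most one cell of each size, for a total of $O(2^{k-i}s_0)$. Summing over levels gives $\sum_{i\le k}O(2^{k-i}4^i\lambda)=O(4^k\lambda)$. □

### Proof of Lemma 5.4

We first show that the parent of a cell of index $j$ is $j$-good. Let the cell have size $s$, first member $x$, and exit $z$ of level $i$, where $1\le i\le j$. For every $z'\in B_{i-1}$, minimality in (5) gives

$$d(z,z')\ge d(x,z')-d(x,z)\ge3s\cdot2^{i-j-1}.$$

Hence $s\le2^{j-i}h(z)$. The size of the parent exceeds $h(z)/8$ and is at most $\max(8s,h(z))\le8\cdot2^{j-i}h(z)$, as required.

Now put $\Delta=d(v,B_k)$. Let $s_1,s_2,\dots$ be the sizes along the chain from the home of $v$, and set $s_0=0$. Let $z_a$ be the point at which the chain enters its $a$th cell, so $z_1=v$. Since sizes grow by a factor of at least 8,

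$$d(v,z_a)\le7\sum_{b<a}s_b\le8s_{a-1}\le s_a.$$

The first member of the $a$th cell is therefore within $2s_a$ of $v$. If $s_a\ge\Delta$, this member is within $3s_a$ of $B_k$. The cell then has index at most $k$, and its parent, if there is one, is $k$-good.

The cells with $s_a<\Delta$ have total size at most $8\Delta/7$. It remains to consider the first cell with $s_a\ge\Delta$, if there is one. If $s_a\le9\Delta$, the bound $11\Delta$ follows.

If instead $s_a>9\Delta$, then $s_a>8s_{a-1}$, so the cell is the home of $z_a$. Consequently

$$h(z_a)\ge s_a>9\Delta\ge d(z_a,v)+\Delta\ge d(z_a,B_k).$$

This forces $\operatorname{lv}(z_a)\le k$, so this cell is also $k$-good. □
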